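# Sharp stability estimates for the iterative soft thresholding algorithm without injectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

For weights bounded away from zero, the iterative soft thresholding algorithm (ISTA) is known to converge linearly, even when the $\ell_1$ regularized least squares problem has many solutions. This paper determines how the iterates, and the solution they select, react to errors in the data. Suppose that the operator has norm one and a $\nu$-dimensional kernel, and that the nonzero singular values of all its column restrictions are at least $1/\kappa$. For step sizes at most one, every iterate and the limit are Lipschitz in the data with constant $(4\kappa)^{\nu+1}$. The exponent is exact: in sufficiently high dimension the constant can exceed $(\kappa/180)^{\nu+1}$, although the least-norm solution is $\kappa$-Lipschitz. For an arbitrary bounded operator on $l^2$ we obtain a local Lipschitz bound that is uniform in the iteration count. We deduce that the derivatives of the iterates with respect to the data and the regularization parameter converge almost everywhere to those of the limit, without injectivity, uniqueness or strict complementarity. Finally, for a constant step size and a bounded initial objective gap, the fitted values satisfy a Hölder estimate of the optimal order $1/2$ that involves neither $\kappa$ nor $\nu$.

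**Keywords:** Iterative soft thresholding algorithm; Lipschitz stability; Linear inverse problems; Non-unique solutions; Unrolled differentiation

**Mathematics Subject Classification:** 65K05, 65J22, 90C31

## 1 Introduction

Fix $N\in\mathbb N\cup\{\infty\}$. We write $l^2_N$ for $\mathbb R^N$ or $l^2$ according as $N$ is finite or not, and $\mathcal I_N$ for the corresponding index set. Given a nonzero bounded linear operator $K$ from $l^2_N$ to a real Hilbert space $H$, a datum $h\in H$ and weights $\omega_k\ge\underline\omega>0$, we study the problem

$$\min_{u\in l^2_N}\ F_h(u):=\frac12\|Ku-h\|^2+\sum_{k\in\mathcal I_N}\omega_k|u_k|. \tag{1.1}$$

This is the standard model for recovering a sparse vector from indirect measurements, and the following method [10] is its basic solver.

**Algorithm 1.** Starting from $u^0\in l^2_N$, compute

$$u^{n+1}:=\mathbf S_{s_n\omega}\big(u^n-s_nK^*(Ku^n-h)\big),$$

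where $(\mathbf S_{s\omega}(w))_k:=\operatorname{sign}(w_k)(|w_k|-s\omega_k)_+$.

Throughout, the step sizes are fixed in advance and satisfy

$$0<\underline s\le s_n\le\overline s<2/\|K\|^2. \tag{1.2}$$

Then $u^n=u^n(h,u^0)$ converges in norm to a solution $u^\infty=u^\infty(h,u^0)$ of (1.1); see [9, 10]. We also use the standard descent inequality

$$F_h(u^{n+1})+\Big(\frac1{s_n}-\frac{\|K\|^2}2\Big)\|u^{n+1}-u^n\|^2\le F_h(u^n). \tag{1.3}$$

All solutions $u^*$ have the same image $Ku^*$. The vector $v^*:=K^*(h-Ku^*)$ satisfies $|v_k^*|\le\omega_k$, and every solution is supported in the finite set

$$J:=\{k\in\mathcal I_N:|v^*_k|=\omega_k\}. \tag{1.4}$$

Much effort has gone into removing injectivity from the convergence theory of the ISTA. Hale et al. [15] and Bredies and Lorenz [8] proved linear convergence when $K$ is injective on the vectors supported in $J$, or when $\operatorname{supp}(u^\infty)=J$ (strict complementarity). Zhang, Hu, Li and Yao [21] covered both cases by their orthogonal sparsity pattern. Garrigos et al. [13] then showed that no such assumption is needed; see also [4] for global Q-linear convergence when $N<\infty$.

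These results concern one exact datum. In an inverse problem $h$ is noisy, and one also needs to know that the computed reconstruction depends stably on it. To our knowledge, the available answers are of three kinds.

- *Stability of minimizers.* Lipschitz estimates for the solution map are proved in [5] under conditions that imply uniqueness, and the least-norm solution is studied in [20]. Neither controls the iterates, or the solution that the ISTA selects when there are several.
- *Stability of iterates.* Nonexpansiveness gives bounds that grow with $n$, as in [16]. Bounds independent of $n$ are derived from strong convexity [16] or a restricted isometry property [3].
- *Derivatives of iterates.* These are used to tune the regularization parameter. Their convergence is proved under injectivity on the support together with strict complementarity [6, 17], or under a contraction condition [7].

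We show that stability, too, needs neither injectivity nor strict complementarity, and we find the exact cost of a kernel. For $I\subseteq\mathcal I_N$, let $E_I$ be the space of vectors supported in $I$, and put $V_I:=E_I\cap\ker K$.

**Definition 1.1.** The *nullity* of $K$ is $\nu(K):=\dim\ker K$. The *column condition number* $\kappa(K)\in[1,\infty]$ is the least $\kappa$ such that

$$\|K\|\,\|x\|\le\kappa\|Kx\|\quad\text{for all }I\subseteq\mathcal I_N\text{ and }x\in E_I\cap V_I^\perp.$$

**Remark 1.2.** Let $N<\infty$.

(i) Both numbers are finite, since only the nonzero singular values of the column submatrices $K_I$ enter $\kappa(K)$.

(ii) The least-norm solution of (1.1) is Lipschitz in $h$ with constant $\kappa(K)/\|K\|$. Indeed, it is the limit as $t\downarrow0$ of the minimizer of $F_h+\frac t2\|\cdot\|^2$ (cf. [20]). That minimizer is continuous in $h$ and always agrees with one of finitely many affine maps. Their linear parts $(K_I^*K_I+t)^{-1}K_I^*$ have norm at most $\kappa(K)/\|K\|$.

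Put

$$\beta:=\max\Big\{1,\ \frac{\overline s\|K\|^2}{2-\overline s\|K\|^2}\Big\},$$

so that $\beta=1$ when $\overline s\le1/\|K\|^2$. In the main theorem the datum may change during the run: step $n$ uses $h_n$ in place of $h$.

**Theorem 1.3.** *Suppose that $\nu:=\nu(K)$ and $\kappa:=\kappa(K)$ are finite, as they are when $N<\infty$. Let $\{u^n\}$ and $\{\tilde u^n\}$ be generated by Algorithm 1 with the same weights and step sizes, and with data $\{h_n\}$ and $\{\tilde h_n\}$. Then*

$$\|u^n-\tilde u^n\|\le\|u^0-\tilde u^0\|+\frac{(4\beta^2\kappa)^{\nu+1}}{\|K\|}\,\sup_m\|h_m-\tilde h_m\|\quad\text{for all }n. \tag{1.5}$$

*For constant data, the same bound holds for the limits.*

The constant is independent of $n$, $N$, the weights and the data. The proof uses only that the thresholding acts coordinatewise by nondecreasing $1$-Lipschitz functions, which may vary with $n$. Hence (1.5) also covers separable convex penalties, box constraints and prescribed threshold schedules.

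**Corollary 1.4.** *Let $K$ be any nonzero bounded operator. Every point of $H\times l^2_N$ has a neighborhood on which, for some $L$,*

$$\|u^n(h,u^0)-u^n(\tilde h,\tilde u^0)\|\le\|u^0-\tilde u^0\|+L\|h-\tilde h\|\quad\text{for all }n\le\infty. \tag{1.6}$$

*If $K$ is compact and $u^0=\tilde u^0=0$, then one constant $L$ serves for all data in a given bounded set.*

In view of Remark 1.2(ii), one might expect a constant of order $\kappa$ in (1.5). In fact every dimension of the kernel can cost another factor of order $\kappa$, even for the standard form of the algorithm with a fixed datum.

**Theorem 1.5.** *Let $\nu\ge1$ be an integer and $\kappa_0\ge20$. There exist a finite matrix $K$ with $\|K\|=1$, $\nu(K)=\nu$ and $\kappa(K)\le\kappa_0$, data $h\ne\tilde h$, and $T\in\mathbb N$ such that, for $\omega_k\equiv1$ and $s_n\equiv1$,*

$$\|u^n(h,0)-u^n(\tilde h,0)\|>\Big(\frac{\kappa_0}{180}\Big)^{\nu+1}\|h-\tilde h\|\quad\text{for }T\le n\le\infty. \tag{1.7}$$

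*After an arbitrarily small change of the weights, (1.1) has a unique solution for every datum, and (1.7) still holds for $n=T$.*

The size of this matrix depends on $\nu$ and $\kappa_0$. We do not claim that (1.5) is optimal for a fixed $N$.

The uniformity in $n$ of Corollary 1.4 lets us differentiate through the algorithm.

**Theorem 1.6.** *Let $K$ be any nonzero bounded operator. Let $h(t)\in H$, $u^0(t)\in l^2_N$ and $\alpha(t)>0$ be locally Lipschitz functions on an open set $\Omega\subseteq\mathbb R^p$, and let $u^n(t)$ be the corresponding iterates for the weights $\alpha(t)\omega$. Then $u^\infty$ is locally Lipschitz on $\Omega$, and*

$$Du^n\to Du^\infty\quad\text{almost everywhere and in }L^q_{\rm loc}(\Omega)\text{ for }1\le q<\infty.$$

The last result shows that the fitted values obey an estimate in which the conditioning of $K$ plays no role.

**Theorem 1.7.** *Let $K$ be any nonzero bounded operator and $s_n\equiv s$. Consider two runs with data $h,\tilde h$ and the same initial point $u^0$, where $F_h(u^0)<\infty$. Put*

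$$\rho:=\sqrt{2(F_h(u^0)-\min F_h)}+\sqrt{2(F_{\tilde h}(u^0)-\min F_{\tilde h})},$$

*so that $\rho\le\|h\|+\|\tilde h\|$ when $u^0=0$. Then*

$$\sup_n\|Ku^n-K\tilde u^n\|\le\beta\Big(\|h-\tilde h\|+2\sqrt{\rho\,\|h-\tilde h\|}\Big).$$

The closest relatives of Theorem 1.3 lie outside sparse recovery. They are the boundedness theorems for unrestricted products of projections [1, 18], the related summability theorem in [14], and the Lipschitz property of the polyhedral Skorokhod map [11]. The idea of constructing an invariant convex set comes from this literature. For $N<\infty$, the existence of some constant in (1.5) can also be extracted from these results, once the recursion (2.3) below is written down. They do not give the dimension-free exponent $\nu+1$, and they do not say whether the worst case occurs along an actual run of the ISTA.

Sections 2–4 contain the proofs. Section 5 gives examples that mark the limits of the results, including the optimality of the exponent $1/2$ in Theorem 1.7.

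## 2 Proofs of Theorem 1.3 and Corollary 1.4

Let $P_I$ and $\Pi_I$ be the orthogonal projections onto $E_I$ and $V_I$. We begin with an estimate for one gradient step.

**Lemma 2.1.** *Let $A:l^2_N\to H$ be linear with $\|A\|\le\|K\|$, let $0<s\le\overline s$, and put $x^+:=x-sA^*(Ax-g)$. Then*

$$\|x^+\|^2\le\|x\|^2-\frac s\beta\|Ax\|^2+s\beta\|g\|^2. \tag{2.1}$$

*If moreover $\|K\|=1$ and $\|x\|\le\kappa\|Ax\|$ with $\kappa\ge1$, then*

$$\|x^+\|\le\max\{\|x\|,\ \beta\kappa\|g\|\}. \tag{2.2}$$

*Proof.* Put $b:=\max\{1,\overline s\|K\|^2\}$, so that $b=(2-b)\beta$, and put $y:=Ax$. Then

$$\begin{aligned}\frac{\|x^+\|^2-\|x\|^2}s&\le-2\langle y,y-g\rangle+b\|y-g\|^2\\&=-(2-b)\|y\|^2-2(b-1)\langle y,g\rangle+b\|g\|^2.\end{aligned}$$

Inserting $2|\langle y,g\rangle|\le\beta^{-1}\|y\|^2+\beta\|g\|^2$ gives (2.1). Under the additional assumptions, $\theta:=s/(\beta\kappa^2)\le2-b\le1$, and (2.1) yields $\|x^+\|^2\le(1-\theta)\|x\|^2+\theta\beta^2\kappa^2\|g\|^2$. This proves (2.2). □

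For two runs, put $e^n:=u^n-\tilde u^n$ and $\delta_n:=h_n-\tilde h_n$. Scalar soft thresholding is nondecreasing and $1$-Lipschitz. Hence there are diagonal operators $D_n$ with entries in $[0,1]$ such that

$$e^{n+1}=D_n\big(e^n-s_nK^*(Ke^n-\delta_n)\big). \tag{2.3}$$

In particular, by (2.1),

$$\|e^{n+1}\|^2\le\|e^n\|^2-\frac{s_n}\beta\|Ke^n\|^2+s_n\beta\|\delta_n\|^2. \tag{2.4}$$

This inequality alone allows $\|e^n\|$ to grow like $\sqrt n$ near $\ker K$. We therefore replace the ball by a set that is flattened along all the subspaces $E_I$ and $V_I$.

In the next two lemmas we assume that $\|K\|=1$ and that $\nu$ and $\kappa$ are finite. Put

$$\Lambda:=4\beta^2\kappa,\qquad R:=\Lambda^{\nu+1},\qquad c_0:=0,\qquad c_j:=\Lambda^{2j}\quad(1\le j\le\nu+1),$$

and $j(I):=\nu-\dim V_I$. Let $C$ be the set of all $e\in l^2_N$ such that, for every $I\subseteq\mathcal I_N$,

$$\|P_Ie\|^2\le R^2-c_{j(I)}, \tag{2.5}$$

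$$\|\Pi_Ie\|^2\le R^2-c_{j(I)+1}. \tag{2.6}$$

The set $C$ is closed and convex and contains $0$. Taking $I=\mathcal I_N$ shows that $\|e\|\le R$ on $C$.

**Lemma 2.2.** *If $D$ is diagonal with entries in $[0,1]$, then $DC\subseteq C$.*

*Proof.* Since $De=\int_0^1P_{\{k:D_{kk}>t\}}e\,dt$, it suffices to treat $D=P_{I'}$. Clearly (2.5) is preserved.

For (2.6), fix $e\in C$ and $I$. If $V_{I\cap I'}=V_I$, then $V_I\subseteq E_{I'}$, and so $\Pi_IP_{I'}e=\Pi_Ie$. Otherwise $j(I\cap I')\ge j(I)+1$, and (2.5) gives

$$\|\Pi_IP_{I'}e\|^2\le\|P_{I\cap I'}e\|^2\le R^2-c_{j(I)+1}.\qquad\square$$

**Lemma 2.3.** *If $e\in C$, $\|\delta\|\le1$ and $0<s\le\overline s$, then $e^+:=e-sK^*(Ke-\delta)\in C$.*

*Proof.* As $V_I\subseteq\ker K$, we have $\Pi_Ie^+=\Pi_Ie$. Thus (2.6) is preserved.

Fix $I$ and write $j:=j(I)$. Put

$$x:=(P_I-\Pi_I)e,\qquad x^+:=(P_I-\Pi_I)e^+,\qquad g:=\delta-KP_{I^c}e.$$

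Then $x^+=x-sA^*(Ax-g)$ with $A:=KP_I$, and $\|x\|\le\kappa\|Ax\|$ by Definition 1.1. Since $\|P_Ie^+\|^2=\|\Pi_Ie\|^2+\|x^+\|^2$, inequalities (2.2), (2.5) and (2.6) give

$$\|P_Ie^+\|^2\le\max\big\{R^2-c_j,\ \ R^2-c_{j+1}+\beta^2\kappa^2\|g\|^2\big\}. \tag{2.7}$$

For $I=\mathcal I_N$ we have $j=0$ and $g=\delta$, so (2.7) shows that $\|e^+\|\le R$. This proves (2.5) for $e^+$ whenever $j(I)=0$.

Now let $j\ge1$, and put $r:=\Lambda^j\ge4\beta^2$. Suppose that $\|P_Ie^+\|^2>R^2-r^2$. Since $\|e^+\|\le R$, we get $\|P_{I^c}e^+\|\le r$. Moreover, (2.1) gives

$$R^2-r^2<\|e^+\|^2\le R^2-\frac s\beta\|Ke\|^2+s\beta.$$

As $s<2$, it follows that $s^2\|Ke\|^2\le2\beta r^2+4\beta^2\le\frac94\beta^2r^2$. Hence $\|e^+-e\|\le\frac32\beta r+2$, and

$$\|g\|\le1+\|P_{I^c}e^+\|+\|e^+-e\|\le3+r+\tfrac32\beta r\le\tfrac{13}4\beta r.$$

Therefore

$$\beta^2\kappa^2\|g\|^2\le11\beta^4\kappa^2r^2\le(\Lambda^2-1)r^2=c_{j+1}-c_j.$$

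Now (2.7) gives $\|P_Ie^+\|^2\le R^2-r^2$, a contradiction. □

*Proof of Theorem 1.3.* Replacing $(K,\delta_n,s_n)$ by $(K/\|K\|,\delta_n/\|K\|,s_n\|K\|^2)$ leaves (2.3), $\beta$, $\kappa$ and $\nu$ unchanged. So we may assume that $\|K\|=1$, and also that $\gamma:=\sup_m\|\delta_m\|<\infty$.

Regard the $D_n$ as fixed. Then (2.3) is linear in $e^0$ and $\{\delta_n\}$, so $e^n=a^n+b^n$, where $a^n$ solves (2.3) with $a^0=e^0$ and zero data, and $b^n$ solves it with $b^0=0$. By (2.1), $\|a^n\|\le\|e^0\|$. By Lemmas 2.2 and 2.3, $b^n\in\gamma C$, so $\|b^n\|\le\gamma R$. This proves (1.5). For constant data, let $n\to\infty$. □

*Proof of Corollary 1.4.* Fix $(\bar h,\bar u^0)$, with iterates $\bar u^n\to u^*$, and let $J$ be given by (1.4) for this datum. Since $v^*\in l^2_N$ and $\omega_k\ge\underline\omega$, there is $\eta>0$ such that

$$\eta\big(\underline s^{-1}+\|K\|+\|K\|^2\big)\le\omega_k-|v^*_k|\quad\text{for all }k\notin J.$$

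If $\|u^n-u^*\|\le\eta$ and $\|h-\bar h\|\le\eta$, then $|u^n_k+s_n(K^*(h-Ku^n))_k|\le s_n\omega_k$ for $k\notin J$. Thus

$$\|u^n-u^*\|\le\eta,\quad\|h-\bar h\|\le\eta\quad\Longrightarrow\quad u^{n+1}\in E_J. \tag{2.8}$$

Choose $M\ge1$ with $\|\bar u^n-u^*\|\le\eta/2$ for $n\ge M-1$. Then $\bar u^n\in E_J$ for $n\ge M$. Let $L_J$ be the constant in (1.5) for the restriction of $K$ to the finite-dimensional space $E_J$, with $L_J:=0$ if $J=\emptyset$. Put $L:=(M\beta\overline s)^{1/2}+L_J$.

By (2.4), any two runs satisfy (1.6) for $n\le M$, even with $L-L_J$ in place of $L$. If their iterates of index $M,\dots,n$ lie in $E_J$, then these are ISTA iterates for the restricted operator, and Theorem 1.3 gives (1.6) at $n$.

Consider the neighborhood

$$\|h-\bar h\|\le\eta,\qquad\|u^0-\bar u^0\|+L\|h-\bar h\|\le\eta/2.$$

Suppose that $n\ge M-1$ and that a run from this neighborhood has $u^M,\dots,u^n\in E_J$. Comparison with $\bar u^n$ gives $\|u^n-u^*\|\le\eta$, so $u^{n+1}\in E_J$ by (2.8). By induction, all these runs stay in $E_J$ from index $M$ on, and (1.6) follows.

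Finally, let $K$ be compact, $u^0=0$ and $\|h\|\le r$. By (1.3), $\|Ku^n-h\|\le r$. Hence coordinate $k$ never leaves zero if the $k$th column of $K$ has norm at most $\underline\omega/r$. Compactness leaves only finitely many other columns, and Theorem 1.3 applies to them. □

## 3 Proof of Theorem 1.5

There are three steps. First we construct a matrix $A$ for which deleting coordinates in a suitable order amplifies the error once per kernel direction. Next we show that time-dependent data can make the ISTA perform these deletions. Finally we generate such data from a fixed datum by adding columns that do not enlarge the kernel.

Put $\varepsilon:=10/\kappa_0\le1/2$. Label the coordinates of $\mathbb R^{3\nu+2}$ by $x_0,y_0$ and $x_i,y_i,z_i$ $(1\le i\le\nu)$. With $z_0:=0$ and $p_{-1}:=0$, define

$$p_i:=y_i-(1-\varepsilon)x_i,\qquad q_i:=z_i-\varepsilon x_i,\qquad Ae:=\tfrac13\,(p_i,\ q_i-p_{i-1})_{i=0}^\nu.$$

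Thus $A=\frac13MB$, where $\|M\|,\|M^{-1}\|\le2$ and $B$ is block diagonal with blocks

$$\begin{pmatrix}-(1-\varepsilon)&1&0\\-\varepsilon&0&1\end{pmatrix},$$

except that block $0$ lacks the last column. This block has norm at most $\sqrt2$, its columns have norm at least $1/\sqrt2$, and its $2\times2$ minors have modulus at least $\varepsilon$. So the nonzero singular values of all column submatrices of $B$ are at least $\varepsilon/\sqrt2$. Consequently,

$$\|A\|<1,\qquad\|Ae\|\ge\frac\varepsilon9\|e\|\quad\text{for all }I\text{ and }e\in E_I\cap(E_I\cap\ker A)^\perp. \tag{3.1}$$

For $i\ge1$, let $d_i$ equal $(1,1-\varepsilon,\varepsilon)$ in block $i$ and zero elsewhere. Let $d_0$ equal $(1,1-\varepsilon)$ in block $0$ and zero elsewhere. Then $\ker A=\operatorname{span}\{d_1,\dots,d_\nu\}$. Put $\delta:=Ad_0/\varepsilon$, so that $\|\delta\|=1/3$. For a set $Z$ of at most one coordinate, define

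$$G_Z(e):=P_{Z^c}\big(e-A^*(Ae-\delta)\big).$$

**Lemma 3.1.** *There are sets $Z_0,\dots,Z_{T-1}$, each with at most one element, such that $e^T:=G_{Z_{T-1}}\circ\dots\circ G_{Z_0}(0)$ satisfies*

$$\frac{\langle e^T,d_\nu\rangle}{\|d_\nu\|}>\Big(\frac{\kappa_0}{180}\Big)^{\nu+1}\|\delta\|. \tag{3.2}$$

*Proof.* Let $\mathcal R$ be the closure of the set of points obtained from $0$ by finitely many maps $G_Z$. It is invariant under each $G_Z$.

The solutions of $Ae=\delta$ are the points $e(a):=\sum_{i=0}^\nu a_id_i$ with $a_0=1/\varepsilon$. Starting from any $e$, the iterates of $G_\emptyset$ converge to the solution with $a_i=\langle e,d_i\rangle/\|d_i\|^2$ for $i\ge1$. We call this operation *relaxation*. It preserves $\mathcal R$.

Put $\mu:=(1-\varepsilon)/(9\varepsilon)\ge\kappa_0/180$. We prove the following by induction on $i$.

$(\mathrm H_i)$ If $e(a)\in\mathcal R$, then replacing $a_j$ by $\mu^j/\varepsilon$ for all $j\le i$ gives a point of $\mathcal R$.

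The case $i=0$ is trivial. Assume $(\mathrm H_{i-1})$ and let $e(a)\in\mathcal R$. We may suppose that $a_j=\mu^j/\varepsilon$ for $j<i$.

First apply $G_{\{y_{i-1}\}}$. The residual is zero, so this only deletes $y_{i-1}$. Afterwards $p_{i-1}=-(1-\varepsilon)a_{i-1}$ and $q_i=0$.

Next apply $G_{\{z_i\}}$. The only nonzero entry of column $z_i$ of $A$ is $1/3$, in the row of $q_i-p_{i-1}$, and $\delta$ vanishes in this row. So the gradient step changes $z_i$ to

$$\varepsilon a_i-\tfrac19(1-\varepsilon)a_{i-1}=\varepsilon(a_i-\mu a_{i-1}).$$

Deleting $z_i$ then lowers the inner product with $d_i$ by $\varepsilon^2(a_i-\mu a_{i-1})$. Nothing else in these two steps changes the inner products with $d_i,\dots,d_\nu$.

Now relax and apply $(\mathrm H_{i-1})$. The result is the original point, with $a_i$ replaced by

$$a_i-\frac{\varepsilon^2}{\|d_i\|^2}\Big(a_i-\frac{\mu^i}\varepsilon\Big).$$

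Repeating this cycle drives $a_i$ to $\mu^i/\varepsilon$. Since $\mathcal R$ is closed, $(\mathrm H_i)$ follows.

By relaxing $0$ and applying $(\mathrm H_\nu)$, we find $e\in\mathcal R$ with

$$\frac{\langle e,d_\nu\rangle}{\|d_\nu\|}\ge\frac{\mu^\nu}\varepsilon\ge\frac{\kappa_0}{10}\Big(\frac{\kappa_0}{180}\Big)^\nu.$$

This exceeds the right-hand side of (3.2), so a finite composition already satisfies (3.2). □

Put $Z_n:=\emptyset$ for $n\ge T$.

**Lemma 3.2.** *There is a data sequence $\{g_n\}$, equal to a constant $g$ for $n>T$, with the following property. For the ISTA with matrix $A$, data $\{g_n\}$, $u^0=0$, and unit weights and step sizes, the vectors $w^n:=u^n-A^*(Au^n-g_n)$ satisfy*

$$w^n_k=0\ \ (k\in Z_n),\qquad|w^n_k|\ge2\ \ (k\notin Z_n)\qquad\text{for all }n. \tag{3.3}$$

*Proof.* By choosing $g_n$ we can make $w^n$ any point of $u^n+\operatorname{im}A^*$. Every nonzero vector of $\ker A$ has at least three nonzero entries, so any two columns of $A$ are linearly independent. Hence the affine space

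$$\{w\in u^n+\operatorname{im}A^*:\ w_k=0\text{ for }k\in Z_n\}$$

is nonempty, and no coordinate $k\notin Z_n$ is constant on it. Moving far enough in a generic direction of this space gives (3.3) for $n<T$.

Let $\sigma$ have entry $1$ at every $x_i$ and entry $-1$ at all other coordinates. Then $\sigma\perp\ker A$, so $\sigma\in\operatorname{im}A^*$. Take $w^T:=u^T+t\sigma$, with $t$ so large that $\sigma_kw^T_k\ge2$ for all $k$. Then $u^{T+1}=w^T-\sigma$. Choose $g$ with $A^*(g-Au^{T+1})=\sigma$. This gives $w^n=w^T$ for all $n\ge T$. □

The last step drives $A$ by weakly coupled variables of large amplitude, a device also used for symmetric neural networks [19].

*Proof of Theorem 1.5.* By Theorem 1.3 for $A$, there is $\gamma>0$ such that changing each $g_n$ by at most $3\gamma$ changes each $w^n$ by at most $1/2$. By (3.3), such a change alters neither the supports nor the signs of the iterates.

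The sequences $(\lambda^n)_{n\ge0}$ with $\lambda\in[\frac12,\frac34]$ span a dense subspace of the space of null sequences with the supremum norm. Indeed, a summable sequence that annihilates them defines a power series vanishing on an interval, and is therefore zero. So there are $\lambda_1,\dots,\lambda_m\in[\frac12,\frac34]$ and a matrix $W$ with columns $W_1,\dots,W_m$ such that

$$\sup_n\Big\|g-\sum_{l=1}^m\lambda_l^nW_l-g_n\Big\|\le\gamma. \tag{3.4}$$

Let $\Sigma:=\operatorname{diag}(\sqrt{1-\lambda_l})$, and let $\mathbf 1\in\mathbb R^m$ be the vector of ones. For $\eta>0$ and $t\in\{0,\gamma\}$, define

$$K:=\begin{pmatrix}A&-\eta W&0\\0&\Sigma&0\\0&0&1\end{pmatrix},\qquad h(t):=\begin{pmatrix}g-W\mathbf 1+t\delta\\\eta^{-1}\Sigma\mathbf 1\\0\end{pmatrix}.$$

We have $\ker K=\ker A\times\{0\}$, independently of $\eta$. By (3.1), for small $\eta$,

$$\|K\|=1,\qquad\nu(K)=\nu,\qquad\kappa(K)\le\big(\varepsilon/9-\eta\|W\|\big)^{-1}\le\kappa_0.$$

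Write the iterates for $K$ and $h(t)$, started at $0$, as $(u^n,f^n,0)$, and put $\xi^n:=\mathbf 1-\eta f^n$. All $O$-terms below refer to $\eta\downarrow0$ and are uniform in $n$. By (1.3), the residual has norm at most $\|h(t)\|=O(1/\eta)$. If $r^n$ denotes its first block, then

$$f^{n+1}=\mathbf S_{\mathbf 1}\big(f^n-\Sigma^2(f^n-\eta^{-1}\mathbf 1)+\eta W^*r^n\big).$$

Thresholding moves each coordinate by at most $1$. Hence $\xi^{n+1}_l=\lambda_l\xi^n_l+O(\eta)$, and so $\xi^n_l=\lambda_l^n+O(\eta)$.

The first block $u^n$ follows the ISTA for $A$ with the data $g-W\xi^n+t\delta$. By (3.4), these data are within $3\gamma$ of $g_n$ when $\eta$ is small. Thus, for both values of $t$, the first block has the supports and signs of the run in Lemma 3.2. The quotient $\hat e^n:=(u^n|_{t=\gamma}-u^n|_{t=0})/\gamma$ therefore satisfies

$$\hat e^0=0,\qquad\hat e^{n+1}=P_{Z_n^c}\big(\hat e^n-A^*(A\hat e^n-\delta_n)\big),\qquad\delta_n=\delta+O(\eta).$$

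Hence $\hat e^T\to e^T$ as $\eta\downarrow0$. For $n\ge T$ no coordinate is deleted, so $\langle\hat e^n,d_\nu\rangle=\langle\hat e^T,d_\nu\rangle$. For small $\eta$, (3.2) now gives (1.7) with $h:=h(0)$ and $\tilde h:=h(\gamma)$.

For the last assertion, raise the weights of $x_1,\dots,x_\nu$ slightly above $1$. By continuity, (1.7) persists for $n=T$. Suppose that some datum has two solutions. Their difference is a nonzero combination of $d_1,\dots,d_\nu$ supported in $J$, so $x_i\in J$ for some $i\ge1$. Then

$$|\langle v^*,d_i\rangle|\ge\omega_{x_i}-(1-\varepsilon)-\varepsilon>0.$$

This is impossible, because $v^*\in\operatorname{im}K^*$ and $d_i\in\ker K$. □

## 4 Proofs of Theorems 1.6 and 1.7

The following lemma is a variant of the convergence theorem for products of paracontractions [12]. We include a proof because the step sizes vary.

**Lemma 4.1.** *Let $J$ be finite, let $I_n\subseteq J$, and let $x^{n+1}=P_{I_n}(x^n-s_nK^*Kx^n)$. Then $\{x^n\}$ converges.*

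*Proof.* Put $y^n:=x^n-s_nK^*Kx^n$. By (2.1),

$$\|x^{n+1}\|^2\le\|x^n\|^2-\frac{\underline s}\beta\|Kx^n\|^2-\|y^n-x^{n+1}\|^2.$$

So $Kx^n\to0$ and $x^{n+1}-x^n\to0$. Since $E_J$ is finite-dimensional, there is a cluster point $\bar x\in\ker K$. If $\bar x=0$, we are done, as $\|x^n\|$ is nonincreasing.

Otherwise let $2\tau$ be the smallest modulus of a nonzero entry of $\bar x$. If $\|x^n-\bar x\|<\tau$ and $\|x^{n+1}-x^n\|<\tau$, then $\operatorname{supp}(\bar x)\subseteq\operatorname{supp}(x^{n+1})\subseteq I_n$. Step $n$ is nonexpansive and then fixes $\bar x$, so $\|x^{n+1}-\bar x\|\le\|x^n-\bar x\|$. Thus $\|x^n-\bar x\|$ is eventually nonincreasing, and it tends to zero. □

*Proof of Theorem 1.6.* The iterates for $(h,\alpha\omega,u^0)$ are $\alpha$ times those for $(h/\alpha,\omega,u^0/\alpha)$. By the product rule, we may assume that $\alpha\equiv1$. By Corollary 1.4, the maps $u^n$, $n\le\infty$, have a common Lipschitz constant near each point of $\Omega$. Put $v^\infty:=K^*(h-Ku^\infty)$, and let $\partial$ be a partial derivative in $t$.

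Lipschitz maps from open subsets of $\mathbb R^p$ to a Hilbert space are differentiable almost everywhere. Also, the derivative of a real Lipschitz function vanishes almost everywhere on any given level set. Hence, for almost every $t$, all our maps are differentiable, and for all $k$ and all $n\le\infty$,

$$u^n_k(t)=0\ \Rightarrow\ \partial u^n_k(t)=0,\qquad|v^\infty_k(t)|=\omega_k\ \Rightarrow\ \partial v^\infty_k(t)=0. \tag{4.1}$$

Fix such a $t$ and put $I_n:=\operatorname{supp}(u^{n+1}(t))$. Differentiating the coordinates in $I_n$, and using (4.1) for the others, we obtain

$$\partial u^{n+1}=P_{I_n}\big(\partial u^n-s_nK^*(K\partial u^n-\partial h)\big). \tag{4.2}$$

Let $J$ be the set (1.4) for $h(t)$. By convergence and (2.8), $\operatorname{supp}(u^\infty(t))\subseteq I_n\subseteq J$ for large $n$. For these $n$, (4.1) gives $P_{I_n}\partial u^\infty=\partial u^\infty$ and $P_{I_n}\partial v^\infty=0$. So $\partial u^\infty$ is a fixed point of (4.2), and Lemma 4.1 applies to a tail of $x^n:=\partial u^n-\partial u^\infty$. Therefore $G(t):=\lim_n\partial u^n(t)$ exists almost everywhere.

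The recursion alone does not exclude a discrepancy $G-\partial u^\infty$ in $\ker K$, but the uniform Lipschitz bound does. For every test function $\varphi$, dominated convergence gives

$$\int\varphi\,G=\lim_n\int\varphi\,\partial u^n=-\lim_n\int(\partial\varphi)\,u^n=\int\varphi\,\partial u^\infty.$$

Hence $G=\partial u^\infty$ almost everywhere. Dominated convergence also gives convergence in $L^q_{\rm loc}$. □

*Proof of Theorem 1.7.* Put $\gamma:=\|h-\tilde h\|$ and $a_k:=\|Ku^k-K\tilde u^k\|$. We may assume that $\gamma,\rho>0$, since otherwise the runs coincide. Summing (2.4) gives

$$\sum_{k<n}a_k^2\le n\beta^2\gamma^2\quad\text{for all }n. \tag{4.3}$$

Put $\Delta^k:=u^{k+1}-u^k$ and $\Gamma:=F_h(u^0)-\min F_h$. Since $2-s\|K\|^2\ge1/\beta$, (1.3) gives $\sum_k\|\Delta^k\|^2\le2s\beta\Gamma$. Applying (2.4) to the run and its shift, we get

$$\|\Delta^{k+1}\|^2\le\|\Delta^k\|^2-\frac s\beta\|K\Delta^k\|^2.$$

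In particular, $\|\Delta^k\|$ is nonincreasing, and so

$$\sum_{k\ge n}\|K\Delta^k\|^2\le\frac\beta s\|\Delta^n\|^2\le\frac{2\beta^2\Gamma}{n+1}. \tag{4.4}$$

The analogous bound holds for the second run.

Fix $n$ and put $m:=\lfloor n\gamma/\rho\rfloor+1$. By (4.3), some $k\in\{n,\dots,n+m-1\}$ satisfies $a_k^2\le\beta^2\gamma^2(n+m)/m$. By (4.4) and the Cauchy–Schwarz inequality,

$$a_n\le a_k+\beta\rho\sqrt{\frac{m-1}{n+1}}\le\beta\sqrt{\gamma^2+\gamma\rho}+\beta\sqrt{\gamma\rho}\le\beta\big(\gamma+2\sqrt{\gamma\rho}\big).\qquad\square$$

## 5 Examples

The first example shows that finite nullity cannot be omitted from Theorem 1.3, so that Corollary 1.4 cannot be made global.

**Example 5.1.** Let $K$ be the orthogonal direct sum, over $\nu\ge1$, of the matrices given by Theorem 1.5 for $\kappa_0=360$. Then $\|K\|=1$ and $\kappa(K)\le360$. Take unit weights and step sizes. Data supported in the $\nu$th summand show that the Lipschitz constant of $h\mapsto u^\infty(h,0)$ exceeds $2^{\nu+1}$. So this map is locally, but not globally, Lipschitz.

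The second example shows that, for bounded $\rho$, no Hölder exponent larger than $1/2$ holds uniformly in $K$ in Theorem 1.7.

**Example 5.2.** For an integer $m\ge2$, let $\varepsilon:=m^{-1/2}$ and

$$K=\begin{pmatrix}1&1\\\varepsilon&-\varepsilon\end{pmatrix},\qquad h=(1,t)^T,\qquad\omega=(\varepsilon,\varepsilon)^T,\qquad s=\frac12=\frac1{\|K\|^2}.$$

Step $n$ thresholds the vector $\frac12(1+q^n,1-q^n)^T$, where $q^n:=(1-\varepsilon^2)(u^n_1-u^n_2)+\varepsilon t$. If $q^n\ge1+\varepsilon$, then

$$u^{n+1}_1+u^{n+1}_2=1,\qquad q^{n+1}=(1-\varepsilon^2)(q^n-\varepsilon)+\varepsilon t.$$

For $t=0$, solve this recursion backwards from $q^m=1$. This gives $q^n\ge1+\varepsilon$ for $n<m$ and $q^0\le4(1+1/\varepsilon)$. Choose $u^0=(a,-a)^T$ to produce this $q^0$, so that $a=O(1/\varepsilon)$. Then $u^{m+1}=(1-\varepsilon/2,0)^T$.

Now keep $u^0$ and take $t=2\varepsilon^2$. For $n\le m$, the value $q^n$ increases by $2\varepsilon(1-(1-\varepsilon^2)^{n+1})$, which exceeds $\varepsilon$ when $n=m$. Hence $u^{m+1}_1+u^{m+1}_2=1$ in this run.

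The fitted values at step $m+1$ thus differ by at least $\varepsilon/2$, while the data differ by $2\varepsilon^2$. Both initial objective values, and hence $\rho$, stay bounded as $m\to\infty$.

The last example shows that Theorem 1.3 has no analogue for the accelerated method FISTA, even for a fixed $1\times2$ matrix. For instability of acceleration on general smooth convex functions, see [2].

**Example 5.3.** Let $K=(1\ \ 1)$, $\omega=(1,1)^T$ and $s=1/2$. Here $\nu(K)=1$ and $\kappa(K)=\sqrt2$, so the constant in (1.5) is less than $23$.

FISTA applies the same step to $y^n:=u^n+\frac{n-1}{n+2}(u^n-u^{n-1})$, with $u^{-1}:=u^0$. Put $p^n:=u^n_1-u^n_2$ and $q^n:=y^n_1-y^n_2$. For $h\ge1$,

$$p^{n+1}=\begin{cases}q^n-1,&q^n>h+1,\\(h+q^n-1)/2,&|q^n-h|<1,\\q^n,&|q^n|<h-1.\end{cases}$$

The first recursion is invariant under translations and lowers $q^n$ by at least $1$ per step. Given $m\ge6$, we can therefore choose $u^0$ so that the first case applies for $n<m-1$ and $q^{m-1}=h+\frac12$. Then $p^m=h-\frac14$. The increment $p^m-p^{m-1}$ depends only on $m$ and is at most $-\frac34-\frac47$, so $q^m<h-1$.

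In the third case, successive increments are multiplied by $\frac{n-1}{n+2}$ and are summable. Hence, for large $h$, this case applies for all $n\ge m$, and summing the increments gives

$$p^\infty=p^{m-1}+\frac{m+1}2\,(p^m-p^{m-1}).$$

Now keep $u^0$ fixed and change $h$ by a small amount $t$. The same cases apply, $p^{m-1}$ is unchanged, and $p^m$ changes by $t/2$. So $p^\infty$ changes by $(m+1)t/4$. Since $m$ is arbitrary, the FISTA limit has no Lipschitz constant in $h$ that is uniform over data and initial points.
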